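# Sharp estimation rates of Bayesian PINN for inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian physics-informed neural network (PINN) posterior for the coefficient $\theta_\star$ and the solution $u_\star$ of a partial differential equation, given $n$ noisy values of $u_\star$. Sun, Mukherjee and Atchadé proved nonparametric rates for this posterior and conjectured that it converges faster. For well-posed equations, tanh networks and their spike-and-slab prior, we bound its contraction rate as a function of the weight $\lambda$ of the physics penalty. With $\lambda=n\log n$ and no debiasing, both $\theta_\star$ and $u_\star$ are recovered at the rate $n^{-1/2}$, up to logarithms. This holds for the heat equation, and for second-order elliptic equations in dimension $m\le4$ with smoothness $\beta\ge2+m/2$. Lower bounds show that the dependence on $\lambda$ and both thresholds are sharp, and that a logarithmic factor is unavoidable.

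**Key words.** inverse problems, physics-informed neural networks, posterior contraction, parametric rate, duality, lower bounds

## 1. Introduction

Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain with uniform probability measure $\nu$. We are interested in recovering the parameter $\theta\in\Theta\subseteq\mathbb R^d$ and the solution $u$ of

$$\mathcal H_0u+\theta^{\mathsf T}\mathcal H_1u=f,\qquad \mathcal Bu=0. \tag{1.1}$$

Here $f$ is known, $\mathcal H_0$ and $\mathcal H_1$ are possibly nonlinear differential operators of order at most $\tau$, and $\mathcal B$ encodes the initial and boundary conditions. These operators act on a Hilbert space $\mathbb X$ with continuous inclusions $C^\tau(\bar\Omega)\subset\mathbb X\subset L^2(\nu)$. The operator $\mathcal B$ takes values in a Hilbert space $\mathbb Y$.

**Example 1.1 (Heat equation).** Let $\Omega=(0,T)\times(0,\pi)$, and let $\Theta\subset(0,\infty)$ be a compact interval. The equation is $u_t-\theta u_{xx}=0$, with zero lateral values and initial value $u_0=\sum_la_l\sin(lx)\ne0$. Let $\Gamma$ be the arc formed by the sides $x=0$, $t=0$ and $x=\pi$. Then $\mathcal Bu\in\mathbb Y=H^1(\Gamma)$ is the difference between $u|_\Gamma$ and the prescribed values. The space $\mathbb X$ consists of the functions with $u,u_t,u_x,u_{xx}\in L^2$ and lateral traces in $H^1(0,T)$.

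**Example 1.2 (Elliptic equations).** Let $\Omega$ be smooth, $\mathbb X=H^2(\Omega)$, and $\Theta$ compact and convex with nonempty interior. The equation is

$$-\operatorname{div}(a_\theta\nabla u)+V_\theta u+\varpi_\theta u^3=f_\theta,$$

with all coefficients affine in $\theta$. For $\theta\in\Theta$, the functions $a_\theta,V_\theta\in C^\infty(\bar\Omega)$ are positive, and $f_\theta\in H^{\beta-2}(\Omega)$ with $\beta>\max(2,m/2)$. The constant $\varpi_\theta$ is nonnegative, and is zero if $m>3$. The operator $\mathcal B$ is the Dirichlet trace in $H^{3/2}(\partial\Omega)$ or the Neumann trace in $H^{1/2}(\partial\Omega)$, with norms defined by powers of $1-\Delta_{\partial\Omega}$.

**H1.** The pair $(\theta_\star,u_\star)\in\Theta\times\mathbb X$ solves (1.1). The data $\mathcal D$ consist of $n$ independent pairs $(\mathbf s_i,Y_i)$ with $\mathbf s_i\sim\nu$ and $Y_i=u_\star(\mathbf s_i)+\sigma\varepsilon_i$. The noise $\varepsilon_i\sim\mathbf N(0,1)$ is independent of $\mathbf s_i$, and $\sigma>0$ is known.

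Define the residual

$$\mathcal R(\theta,u)=(\mathcal H_0u+\theta^{\mathsf T}\mathcal H_1u-f,\ \mathcal Bu)\in L^2(\nu)\times\mathbb Y.$$

Let $u_W$ be a neural network, $\Pi_0$ a prior on its weights, and $\pi_0$ the standard Gaussian law conditioned on $\Theta$. The Bayesian PINN posterior [15, 16, 20] is

$$\Pi(d\theta,dW\mid\mathcal D)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-u_W(\mathbf s_i))^2-\frac\lambda2\|\mathcal R(\theta,u_W)\|^2\Big)\pi_0(d\theta)\Pi_0(dW). \tag{1.2}$$

### 1.1. Main contributions

For $\beta$-smooth solutions, Sun, Mukherjee and Atchadé [16] obtain the rates $n^{-\beta/(m+2\beta)}$ for $u_\star$ and $n^{-(\beta-\tau)/(m+2\beta)}$ for $\theta_\star$. Their theorems require $\lambda\lesssim n^{1-2\tau/(m+2\beta)}$, up to logarithms. They conjecture that the posterior converges faster, because least squares over the exact solutions of (1.1) attains the parametric rate.

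We settle this question for well-posed problems. Put $b=(\beta-\tau)/m$ and

$$s=\lambda^{1/(1+2b)},\qquad k_\star=(\lambda/n)^{1/(2b)},\qquad \rho=\sqrt{\frac{k_\star}n}+\frac sn. \tag{1.3}$$

For $n\log n\le\lambda\le n^{1+2b-\epsilon}$, the posterior contracts, up to logarithms, at the rate $\rho$ around $\theta_\star$ and at the rate $\rho+s^{-b-\gamma}$ around $u_\star$ (Theorems 2.2 and 3.1). The exponent $\gamma$ measures adjoint regularity, and equals $2/m$ in Example 1.2. Together with the lower bounds of Theorem 4.1, this has the following consequences.

1. With $\lambda=n\log n$, the rate for $\theta_\star$ is parametric when $\beta\ge\tau+m/2$. For smaller $\beta$, its exponent is more than twice that of [16].
2. The rate for $u_\star$ is also parametric for the heat equation, and for elliptic equations with $m\le4$ and $\beta\ge2+m/2$. Neither inequality can be relaxed.
3. The conjecture fails in the range of $\lambda$ analyzed in [16].
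4. Taking $\lambda$ polynomially larger than $n$ destroys the parametric rate in the worst case, so the posterior does not imitate constrained least squares.

These results keep the boundary term in (1.2), in a norm for which (1.1) is stable, and take $\Theta$ compact. The analysis in [16] drops that term, although its parametric benchmark uses both the boundary conditions and a compact $\Theta$. In exchange, we need neither the uniform boundedness nor the inverse inequalities that [16] assumes of the networks. Under those assumptions on the networks, Theorem 3.2 also gives a parametric rate for $\theta_\star$ with no boundary term and with $\Theta=\mathbb R^d$. We do not optimize the powers of $\log n$.

### 1.2. Related work

The closest work after [16] is by Atchadé and Mukherjee [2]. They obtain $\sqrt n$-consistency and a Bernstein–von Mises theorem for $\theta_\star$, with no logarithmic loss, by replacing the PINN criterion with a debiased score. Their rate for $u_\star$ remains nonparametric. In Remark 3 they conjecture, for a penalized estimator without boundary term, that approximation error prevents the PINN penalty from improving that rate. Our results concern the uncorrected posterior and both unknowns. To our knowledge they are the first rates for it faster than those of [16].

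Zhao and Lu [21] prove posterior contraction for the forward problem. For a known operator, parametric rates are possible with known boundary values [1], while without them Doumèche [7] finds the minimax rate of dimension $m-1$. Root-$n$ theory for unknown parameters is available for spline methods [14, 19]. Obermayr and Peharz [13] identify a bias in Bayesian PINNs caused by the way the residual enters the model, and our lower bounds quantify an effect of this kind. The choice of boundary norms in neural least squares is discussed in [12].

Our preliminary bound follows the standard prior mass argument, as in [16]. The improvement comes from inserting small networks into unused units of a posterior draw, which yields an approximate score equation at every scale. This step is related to the change of variables of Castillo and Rousseau [5], applied to sparse networks in [18]. It also resembles the near-orthogonality of residuals in greedy approximation [3]. We then use the Aubin–Nitsche duality argument of finite element theory [4]. The lower bounds use averaging over random signs [9] and the Hodges phenomenon for sparse estimators [10].

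### 1.3. Outline of the paper

The rest of this section fixes the networks, the prior and the notation. Sections 2 and 3 treat $u_\star$ and $\theta_\star$, and Section 4 contains the lower bounds. All proofs are in the appendix.

### 1.4. The function class

The network $u_W$ has $\xi-1$ fully connected tanh layers of width $p$, followed by an affine output. Its weights and biases form the vector $W\in\mathbb R^q$. For some fixed $c$, we take

$$n^2\le p\le n^c,\qquad \xi/\log n\to\infty,\qquad \xi\le(\log n)^2.$$

The architecture does not depend on the smoothness of $u_\star$.

### 1.5. The prior distribution

We use the prior of [16]. Fix $\mathsf u\ge1$. Under $\Pi_0$ the coordinates of $W$ are independent. Each is drawn from $\mathbf N(0,1)$ with probability $(1+q^{\mathsf u+1})^{-1}$, and is zero otherwise.

### 1.6. Notation

We write $|\cdot|_2$, $|\cdot|_\infty$ and $\|\cdot\|_n$ for the $L^2(\nu)$, supremum and empirical $L^2$ norms, and $\mathbb P_n$ for the empirical measure. The symbol $\langle\cdot,\cdot\rangle$ denotes the inner product of $L^2(\nu)$ or of $L^2(\nu)\times\mathbb Y$. An unsubscripted norm is that of $L^2(\nu)\times\mathbb Y$ or $\mathbb R^d$, and $\|W\|_0$ counts nonzero coordinates.

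The relation $x\lesssim y$ means $x\le cy$. The relation $x\preceq y$ means $x\le c(\log n)^Cy$ with $C$ an absolute constant, and $\tilde O(y)$ denotes a term whose modulus is $\preceq y$. Constants $c$ depend only on $\Omega$, $\Theta$, $\sigma$ and the fixed quantities in the assumptions. All statements are for $n$ large enough.

## 2. Estimation rate of $u_\star$

We measure regularity through approximation by exponential sums. Fix $b>0$, put $\bar b=\min(b,1/2)$, and define $s,k_\star,\rho$ by (1.3). Let $\mathcal S_k$ be the set of functions

$$g(x)=\operatorname{Re}\sum_{i=1}^kc_ie^{\zeta_i^{\mathsf T}x},\qquad |c_i|\le1,\quad\|\zeta_i\|\le k^2,\quad\operatorname{Re}\zeta_i^{\mathsf T}x\le0\text{ on }\Omega,$$

where $c_i\in\mathbb C$ and $\zeta_i\in\mathbb C^m$. For $a>0$ and $t\ge0$, set

$$\mathcal G_k=\{g\in\mathcal S_k:\|g\|_{\mathbb X}\le1,\ |g|_\infty\le k^b\},\qquad \mathcal A^a(t)=\Big\{t\sum_{j\ge0}2^{-ja}g_j:\ g_j\in\mathcal G_{2^j}\Big\}.$$

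The set $\mathcal A^a(t)$ increases with $t$ and decreases with $a$. By Proposition 2.3 below, $\beta$-smooth functions lie in $\mathcal A^b(c)$ with $b=(\beta-\tau)/m$.

**H2.** The map $\mathcal R$ is twice continuously differentiable on $\mathbb R^d\times\mathbb X$, with derivatives bounded on bounded sets. Moreover $u_\star\in\mathcal A^b(c_0)$ and $|u_\star|_\infty\le c_0$, for a constant $c_0\ge1$.

The next assumption expresses well-posedness and identifiability.

**H3.** The set $\Theta$ is compact and convex with nonempty interior. For each $\theta\in\Theta$, equation (1.1) has a solution $u_\theta$ with $|u_\theta|_\infty\le c_0$, and:

1. $\|u-u_\theta\|_{\mathbb X}\le c_0\|\mathcal R(\theta,u)\|$ whenever $\|\mathcal R(\theta,u)\|\le1/c_0$;
2. $u_\theta-u_\star\in\mathcal A^b(c_0\|\theta-\theta_\star\|)$;
3. $\|\theta-\theta_\star\|\le c_0|u_\theta-u_\star|_2$.

Write $L_{\theta,u}=\partial_u\mathcal R(\theta,u)$ and $L=L_{\theta_\star,u_\star}$. By H3-(1), $\|v\|_{\mathbb X}\le c_0\|Lv\|$. Hence each $\phi\in L^2(\nu)$ determines a unique $G\phi\in\mathbb X$ with

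$$\langle Lv,LG\phi\rangle=\langle v,\phi\rangle\qquad\text{for all }v\in\mathbb X. \tag{2.1}$$

We say that a normed space $\mathbb T\subset L^2(\nu)$ has *index* $a>0$ if $\|\phi\|_{\mathbb T}\le1$ implies

$$|\phi|_2\le c_0,\qquad\|G\phi\|_{\mathbb T}\le c_0,\qquad G\phi\in\mathcal A^a(c_0).$$

**H4.** Some space $\mathbb T$ of index $\bar b$ satisfies $\|u_\theta-u_\star\|_{\mathbb T}\le c_0\|\theta-\theta_\star\|$ for all $\theta\in\Theta$.

**Remark 2.1.** H2–H4 concern the equation only. H4 is the regularity of the adjoint problem that a duality argument requires.

Let $\gamma$ be an index of $L^2(\nu)$ itself, with $\gamma=0$ if none is available. For a fixed $\epsilon>0$, we consider

$$n\log n\le\lambda\le n^{1+2b-\epsilon}. \tag{2.2}$$

The upper limit is natural, since $\rho$ is of order one at $\lambda=n^{1+2b}$.

**Theorem 2.2.** *Assume H1–H4 and (2.2). There are constants $c,C$ such that*

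$$\mathbb E\,\Pi\Big(|u_W-u_\star|_2>(\log n)^C\big(\rho+s^{-b-\gamma}\big)\ \Big|\ \mathcal D\Big)\le\frac cn.$$

### 2.1. Checking the assumptions

The next two propositions are proved in Section A.8.

**Proposition 2.3.** *Suppose that $H^\tau(\Omega)\subset\mathbb X$ continuously and $b=(\beta-\tau)/m>0$. The unit ball of the Hölder space $\mathcal C^\beta(\Omega)$ lies in $\mathcal A^b(c)$. If $\beta\ge m/2$ and $r>\tau$, the unit ball of $H^r(\Omega)$ lies in $\mathcal A^{(r-\tau)/m}(c)$.*

**Proposition 2.4.** *H2–H4 hold in the following cases.*

1. *In Example 1.1, with $b=\gamma=1/2$, if $\sum_ll^6a_l^2<\infty$.*
2. *In Example 1.2, with $b=(\beta-2)/m$ and $\gamma=2/m$, if the components of $\mathcal H_1u_\star$ are linearly independent.*

The condition in (1) is equivalent to $\partial_t^2u_\star\in L^2$, so it holds whenever $u_\star\in\mathcal C^\beta(\Omega)$ with $\beta\ge2$. The condition in (2) is the nondegeneracy assumed in [16].

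### 2.2. Estimation at the parametric rate

Take $\lambda=n\log n$, which requires no knowledge of $\beta$. Up to logarithms, Theorem 2.2 gives the rate $n^{-1/2}$ in Example 1.1. In Example 1.2 it gives

$$n^{-1/2}+n^{-2(\beta-2)/(m+2\beta-4)}+n^{-\beta/(m+2\beta-4)}. \tag{2.3}$$

If $\beta\ge2+m/2$, this is polynomially faster than $n^{-\beta/(m+2\beta)}$ in every dimension. It is of order $n^{-1/2}$ if in addition $m\le4$.

## 3. Estimation rate of the $\theta$-marginal

**Theorem 3.1.** *Assume H1–H4 and (2.2). There are constants $c,C$ such that*

$$\mathbb E\,\Pi\big(\|\theta-\theta_\star\|>(\log n)^C\rho\mid\mathcal D\big)\le\frac cn.$$

*Consequently*

$$\mathbb E\Big\|\int\theta\,d\Pi(\cdot\mid\mathcal D)-\theta_\star\Big\|^2\le\mathbb E\int\|\theta-\theta_\star\|^2\,d\Pi(\cdot\mid\mathcal D)\preceq\rho^2.$$

For $\lambda=n\log n$ and $b=(\beta-\tau)/m$, the mean square error is therefore

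$$\preceq n^{-1}+n^{-4(\beta-\tau)/(m+2\beta-2\tau)},$$

compared with $n^{-2(\beta-\tau)/(m+2\beta)}$ in [16, Theorem 3.1].

The method also applies without well-posedness, and in particular with $\mathcal B=0$. Let $D$ be the derivative of $\mathcal R$ in both variables at $(\theta_\star,u_\star)$. We replace H3–H4 by regularity of the least favorable directions.

**H5.** For each $j\le d$ there are $\eta_j\in\mathbb R^d$ and $\psi_j\in\mathcal A^{\bar b}(c_0)$ such that

$$\sigma^{-2}\langle v,\psi_j\rangle+\langle D(\delta,v),D(\eta_j,\psi_j)\rangle=\delta_j\qquad\text{for all }(\delta,v)\in\mathbb R^d\times\mathbb X.$$

In Section A.7 we verify H5 for the linear equations of Proposition 2.4-(2) with the boundary term removed. Given $c_1\ge1$ and $\kappa\in(0,1]$, let

$$\mathcal K=\{W:\ |u_W-u_\star|_\infty\le c_1,\ \|u_W-u_\star\|_{\mathbb X}\le c_1|u_W-u_\star|_2^\kappa\}.$$

**Theorem 3.2.** *Assume H1, H2 and H5, with $\Theta=\mathbb R^d$ and $\lambda=n$. Put $r=n^{-b/(1+2b)}$. Then*

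$$\mathbb E\,\Pi\big(W\in\mathcal K,\ \|\theta-\theta_\star\|>(\log n)^C(n^{-1/2}+r^{2\kappa})\mid\mathcal D\big)\le\frac cn.$$

*If $\mathcal H_0,\mathcal H_1,\mathcal B$ are affine, then $r^{2\kappa}$ can be replaced by $r^{1+\kappa}$.*

For a linear equation, with the graph norm of $(\mathcal H_0,\mathcal H_1)$ on $\mathbb X$, the inequalities defining $\mathcal K$ are those that [16] assumes of its networks, with $\kappa=1-\tau/\beta$. We do not prove that the posterior concentrates on $\mathcal K$. Granting this, the posterior analyzed in [16] is parametric for $\theta_\star$, up to logarithms, once $2(\beta-\tau)^2\ge m\beta$. The value $\lambda=n$ is the one used in the experiments of that paper.

## 4. Lower bounds

Let $\Omega$ be smooth, $\beta>\max(2,m/2)$ and $b=(\beta-2)/m$. Consider the Neumann problems

$$(1-\Delta)u=\theta\,(1-\Delta)(1+g),\qquad\partial_{\mathbf n}u=0, \tag{4.1}$$

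with $\Theta=[-2,2]$ and $\theta_\star\in[0,1]$. The known function $g\in C_c^\infty(\Omega)$ has mean zero, and has norm at most one in both $H^\beta$ and $\mathcal C^\beta$. The solution is $u_\theta=\theta(1+g)$. These problems belong to Example 1.2 and share the same operator $L$, so they satisfy H2–H4 with common constants. Here $b+\gamma=\beta/m$.

Call $\varrho_n$ a *lower bound for $\theta_\star$* if there are $c>0$ and a sequence of problems (4.1) along which

$$\mathbb E\,\Pi(|\theta-\theta_\star|\le c\varrho_n\mid\mathcal D)\to0.$$

Lower bounds for $u_\star$ are defined in the same way with $|u_W-u_\star|_2$. These are statements about the worst-case behavior of (1.2), not about all estimators.

**Theorem 4.1.**

1. *If $1\le\lambda\le n^{1+2b}$, then $\min(n^{-\beta/(m+2\beta)},s^{-\beta/m})$ is a lower bound for $u_\star$.*
2. *Under (2.2), $\sqrt{\log n/n}$ is a lower bound for both $\theta_\star$ and $u_\star$.*
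3. *Under (2.2), $(\rho+s^{-\beta/m})/\log n$ is a lower bound for $u_\star$. If $m\le4$ or $\beta\ge2+m/2$, then $\rho/\log n$ is a lower bound for $\theta_\star$.*

By (1), the nonparametric rate of [16] cannot be improved when $\lambda\lesssim n^{1-4/(m+2\beta)}$, even with the boundary term present. By (2), the logarithms in Theorems 2.2 and 3.1 cannot be removed entirely. By (3), Theorem 2.2 is sharp throughout (2.2) in every dimension. In particular, some $\lambda$ in that range gives a near-parametric rate for $u_\star$ over this class if and only if $m\le4$ and $\beta\ge2+m/2$. We leave open the sharpness of Theorem 3.1 when $m>4$ and $\beta<2+m/2$.

## Appendix A. Proofs

Define

$$\mathcal E(\theta,u)=\frac n{2\sigma^2}\|u-u_\star\|_n^2-\frac1\sigma\sum_i\varepsilon_i(u-u_\star)(\mathbf s_i)+\frac\lambda2\|\mathcal R(\theta,u)\|^2.$$

The posterior is $\mathsf M^{-1}e^{-\mathcal E(\theta,u_W)}\pi_0(d\theta)\Pi_0(dW)$, where $\mathsf M$ is the normalizing constant. For fixed $(\theta,u)$,

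$$\mathbb E\,e^{-\mathcal E(\theta,u)}=e^{-\lambda\|\mathcal R(\theta,u)\|^2/2}. \tag{A.1}$$

For a posterior draw $(\theta,W)$ we abbreviate

$$u=u_W,\qquad e=u-u_\star,\qquad\mathcal R=\mathcal R(\theta,u),\qquad R=\|\mathcal R\|,\qquad h=\|\theta-\theta_\star\|.$$

Sections A.1–A.4 use only H1, H2 and $n\le\lambda\le n^{1+2b-\epsilon}$, with $\Theta$ either $\mathbb R^d$ or a compact convex set with nonempty interior. In this range, both $s$ and $n/s$ exceed a positive power of $n$. Theorems 2.2 and 3.1 are completed in Section A.6.

### A.1. Prior mass near exponential sums

**Lemma A.1.** *If $\|W\|_\infty,\|W'\|_\infty\le n$, then $\|u_W-u_{W'}\|_{C^\tau}\le n^{c\xi}\|W-W'\|_\infty$.*

*Proof.* On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Perturb every coordinate of $(x,W)$ by a complex number of modulus at most $\delta=(cpn)^{-\xi-1}$. By induction, the pre-activations of layer $i$ move by at most $(cpn)^i\delta\le\pi/4$. So the output is holomorphic and bounded by $cpn$ on this polydisc. Cauchy's estimates bound its derivatives of order at most $\tau+1$ by $cpn\,\delta^{-\tau-1}$. Summing over the $q$ weights gives the claim. ∎

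Choose $n$ disjoint *blocks*, each consisting of $n$ units in every hidden layer. The *internal weights* of a block are the biases of its units, the edges between its units, and the edges joining it to the input and output. Let $\Pi_1$ be the law of the vector $V$ whose internal weights in one block follow the prior and whose other coordinates vanish. The law of $u_V$ is the same for every block.

Approximation by tanh networks in smooth norms is studied in [6]. Because the slab is Gaussian, we need a construction with small weights.

**Lemma A.2.** *Fix $A,c>0$. For $k\le2s$, $g\in\mathcal S_k$ and $|t|\le c$,*

$$-\log\Pi_1\big(\|u_V-tg\|_{C^\tau}\le n^{-A}\big)\preceq k.$$

*Proof.* **Step 1: squaring.** Both sides of

$$y^2=\int_{\mathbb R}z\,[\tanh(y-z)+\tanh z]\,dz$$

vanish at $y=0$ and have derivative $2y$, so the identity holds. For $|y|\le6$, the integrand and its first $\tau$ derivatives in $y$ are holomorphic in $|\operatorname{Im}z|\le1$ and bounded there by $ce^{-|\operatorname{Re}z|}$. For such functions the trapezoidal rule with step $1/M$ has error $O(e^{-2\pi M})$ [17, Theorem 5.1]. Dropping the nodes with $|z|>M$ costs $O(e^{-M})$.

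Take $M=\lceil(\log n)^3\rceil$, and use

$$(y_1+\mathrm iy_2)^2=y_1^2-y_2^2+\mathrm i\,[(y_1+y_2)^2-y_1^2-y_2^2].$$

We obtain a network $\tilde Q:\mathbb C\to\mathbb C$ with one hidden layer, $O(M^2)$ units and weights of size $O(M^2)$. It is within $ce^{-M}$ of $Q(z)=z^2$ in $C^\tau(\{|z|\le3\})$, where we identify $\mathbb C$ with $\mathbb R^2$.

**Step 2: exponentials.** Let $N=\xi-1$, $U=\{y\in\mathbb C:\operatorname{Re}y\le0,\ |y|\le n^2\}$ and $Z_i(y)=(1+2^{-N}y)^{2^i}$. On $U$ we have $|1+2^{-N}y|^2\le1+n^44^{-N}$. Hence, for $i\le N$, the function $Z_i$ and its derivatives are bounded by $2$ on $U$. Put $\tilde Z_0=Z_0$ and $\tilde Z_{i+1}=\tilde Q\circ\tilde Z_i$. Then

$$\tilde Z_{i+1}-Z_{i+1}=(\tilde Q-Q)\circ\tilde Z_i+(\tilde Z_i-Z_i)(\tilde Z_i+Z_i).$$

The $C^\tau(U)$ errors therefore satisfy $d_{i+1}\le c(e^{-M}+d_i)$ as long as $d_i\le1$. This gives $d_N\le c^Ne^{-M}$.

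Within distance one of $U$, $Z_N(y)=\exp(y+O(n^42^{-N}))$. By Cauchy's estimates, $\|Z_N-\exp\|_{C^\tau(U)}\lesssim n^42^{-N}$. Both errors decay faster than any power of $n$. So does the $C^\tau(\bar\Omega)$ distance between $tg$ and $t\operatorname{Re}\sum_ic_i\tilde Z_N(\zeta_i^{\mathsf T}x)$.

**Step 3: prior mass.** The last function is a network with $N$ hidden layers and width $O(kM^2)=o(n)$. Its output bias can be produced by one extra unit with constant value $\tanh1$. It therefore equals $u_{V_0}$ for some $V_0$ supported on the internal weights of a block, with $\|V_0\|_0\preceq k$ and $\|V_0\|_\infty\preceq1$.

By Lemma A.1, it suffices that $V$ have the same support as $V_0$ and that $\|V-V_0\|_\infty\le n^{-c\xi-A-1}$. Each active coordinate meets this requirement with probability at least $e^{-\tilde O(1)}$. All the others vanish with probability at least $1-q^{-\mathsf u}\ge1/2$. ∎

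For a function $u$, define

$$\mathsf I(u)=\iint e^{-\mathcal E(\vartheta,u+u_V)}\,\pi_0(d\vartheta)\Pi_1(dV).$$

Let $k,g,t$ be as in Lemma A.2 and let $\theta'\in\Theta$. Suppose that $\|\theta'\|+\|u+tg\|_{\mathbb X}\lesssim1$, $\|u+tg-u_\star\|_n\le n$ and $\max_i|\varepsilon_i|\le n$. For a large fixed $A$, moving $(\theta',u+tg)$ by $n^{-A}$ in $\mathbb R^d\times C^\tau$ changes $\mathcal E$ by at most one. The ball of radius $n^{-A}$ around $\theta'$ has $\pi_0$-mass $\gtrsim n^{-Ad}$. Hence

$$-\log\mathsf I(u)\le\mathcal E(\theta',u+tg)+\tilde O(k). \tag{A.2}$$

### A.2. Deviation bounds

Say that a deterministic class of functions has *entropy* $\preceq k$ if, for each fixed $A$, the logarithm of its covering number in supremum norm at radius $n^{-A}$ is $\preceq k$. Discretizing the parameters shows that $\mathcal S_k$ has this property for $k\le n$. By Lemma A.1, so does $\{u_W:\|W\|_0\le k,\ \|W\|_\infty\le n\}$. Entropies add under sums and products of polynomially bounded classes.

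**Lemma A.3.** *Let $\mathcal F$ have entropy $\preceq k$, with $k\ge1$. With probability at least $1-cn^{-2}$, we have $\max_i|\varepsilon_i|\le n$ and, for all $g\in\mathcal F$,*

$$\Big|\sum_i\varepsilon_ig(\mathbf s_i)\Big|\preceq\sqrt k\,(\sqrt n\|g\|_n+1).$$

*If $\mathcal F$ is uniformly bounded by $B\in[1,n^c]$, then also*

$$n|(\mathbb P_n-\mathbb P)g|\preceq\sqrt{nk}\,|g|_2+Bk,\qquad\big|\|g\|_n^2-|g|_2^2\big|\le\frac{|g|_2^2}{\log n}+\tilde O\Big(\frac{B^2k}n\Big).$$

*Proof.* For the first two bounds, apply the conditional Gaussian tail bound and Bernstein's inequality on an $n^{-2}$-net, and take a union bound. The discretization errors are absorbed by the right-hand sides. For the third, apply the second to $g^2$, and use $|g^2|_2\le B|g|_2$ and Young's inequality. ∎

We apply this lemma to $O(\log n)$ classes in total, and always work on the intersection of the resulting events.

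### A.3. Typical draws

Fix a constant $B\ge1$, and let $\hat e$ be $e$ clipped to $[-B,B]$.

**Lemma A.4.** *With probability at least $1-c/n$ over the data and the posterior draw, $u$ belongs to a deterministic class of entropy $\preceq s$, and*

$$\lambda R^2+n\|e\|_n^2+n|\hat e|_2^2\preceq s. \tag{A.3}$$

*On the same event,*

$$\mathcal E(\theta,u)\le\mathcal E(\theta',u+tg)+\tilde O(k) \tag{A.4}$$

*simultaneously for all $\theta'\in\Theta$, $k\le2s$, $g\in\mathcal S_k$ and $|t|\le1$ such that $\|\theta'\|+\|u+tg\|_{\mathbb X}$ is below a fixed constant.*

We call such draws *typical*.

*Proof.* **Step 1: the normalizing constant.** Truncate the expansion of $u_\star$ in H2 to the terms with $2^j\le s$. The result $u^\circ$ lies in $c_0\mathcal S_k$ with $k\le2s$, and

$$\|u^\circ-u_\star\|_{\mathbb X}\lesssim s^{-b},\qquad|u^\circ-u_\star|_\infty\lesssim\log n.$$

Since $ns^{-2b}\le\lambda s^{-2b}=s$, Lemma A.3 gives $\mathcal E(\theta_\star,u^\circ)\preceq s$. Restricting to vectors supported on one block shows that $\mathsf M\ge\mathsf I(0)/2$. By (A.2), $\mathsf M\ge e^{-H}$ for a deterministic $H$ with $s\le H\preceq s$.

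**Step 2: localization.** Let $\mathcal W=\{W:\|W\|_0\le2H,\ \|W\|_\infty\le n\}$. Then

$$\Pi_0(\mathcal W^c)\le2q^{-2\mathsf uH}+2qe^{-n^2/2}.$$

By Step 1, (A.1) and Fubini's theorem, $W\in\mathcal W$ with probability at least $1-c/n$. Step 1 also shows that $\{\mathcal E>H+\log n\}$ has posterior mass at most $1/n$. On $\mathcal W$, Lemma A.3 gives

$$\mathcal E(\theta,u)\ge\frac n{4\sigma^2}\|e\|_n^2+\frac\lambda2R^2-\tilde O(s).$$

This bounds the first two terms of (A.3). The third follows from $\|\hat e\|_n\le\|e\|_n$ and Lemma A.3 for the clipped class.

**Step 3: inserting a network.** Let $E_j$ be the set of $W$ for which all biases and edges incident to block $j$ vanish. Each weight is incident to at most two blocks, and $4H<n$. Therefore $\mathcal W\subset\bigcup_{j\le n}E_j$.

If $W\in E_j$ and $V$ is supported on the internal weights of block $j$, then $u_{W+V}=u_W+u_V$. As $\Pi_0$ is a product measure, the image of $\Pi_0|_{E_j}\otimes\Pi_1$ under $(W,V)\mapsto W+V$ is bounded above by $\Pi_0$. Thus, for any data,

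$$\int_{W\in E_j}e^{\mathcal E(\theta,u_W)}\,\mathsf I(u_W)\,\Pi(d\theta,dW\mid\mathcal D)=\frac1{\mathsf M}\int_{E_j}\mathsf I(u_W)\,\Pi_0(dW)\le1.$$

Sum over $j$ and apply Markov's inequality. On $\mathcal W$, outside a set of posterior mass $1/n$, we obtain $\mathcal E(\theta,u)\le-\log\mathsf I(u)+2\log n$. Now (A.2) gives (A.4). ∎

### A.4. An approximate score equation

Define the continuous linear functional

$$S(g)=\frac n{\sigma^2}\langle e,g\rangle+\lambda\langle\mathcal R,L_{\theta,u}g\rangle,\qquad g\in\mathbb X.$$

**Lemma A.5.** *Consider a typical draw with $\|\theta\|+\|u\|_{\mathbb X}\lesssim1$ and $n|e|_2^2\preceq s$. For all $k=2^j$ and $g\in\mathcal G_k$,*

$$n|(\mathbb P_n-\mathbb P)(eg)|\preceq sk^b\quad\text{if }k\le s, \tag{A.5}$$

$$|S(g)|\preceq s^{1+b}\min(1,k/s)^{\bar b}. \tag{A.6}$$

*Consequently, for fixed $a>0$ and all $\psi\in\mathcal A^a(c_0)$,*

$$|S(\psi)|/\lambda\preceq s^{-b-\min(a,\bar b)}. \tag{A.7}$$

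*Proof.* Let $k\le s$. The products $\hat eg$ lie in a class of entropy $\preceq s$ bounded by $Bk^b$, and $|\hat eg|_2\preceq k^b\sqrt{s/n}$. Lemma A.3 gives (A.5) with $\hat e$ in place of $e$. Since $|e-\hat e|\le e^2$, the remainder contributes at most $nk^b(\|e\|_n^2+|e|_2^2)\preceq sk^b$. This proves (A.5).

Lemma A.3 also gives

$$n\|g\|_n^2\preceq n+k^{1+2b}\le2\lambda,\qquad\Big|\sum_i\varepsilon_ig(\mathbf s_i)\Big|\preceq\sqrt{k\lambda}.$$

Let $\Phi(t)=\mathcal E(\theta,u+tg)$. By H2 and the first of these bounds, $|\Phi''|\preceq\lambda$ on $[-1,1]$. By (A.4), $\Phi(t)\ge\Phi(0)-\tilde O(k)$ on the same interval. Taking $t=\pm\sqrt{k/\lambda}$ shows that $|\Phi'(0)|\preceq\sqrt{k\lambda}$.

The difference between $\Phi'(0)$ and $S(g)$ consists of the noise term and the term in (A.5). Hence

$$|S(g)|\preceq\sqrt{k\lambda}+sk^b=s^{1+b}\big[(k/s)^{1/2}+(k/s)^b\big].$$

For $k>s$, Cauchy–Schwarz gives $|S(g)|\lesssim n|e|_2+\lambda R\preceq\sqrt{\lambda s}=s^{1+b}$. This proves (A.6). Summing (A.6) with weights $2^{-ja}$ gives (A.7). ∎

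### A.5. Duality

Now assume H3 and (2.2), take $B=2c_0$, and fix a typical draw. Write

$$v=u-u_\theta,\qquad w=u_\star-u_\theta,\qquad\text{so that } e=v-w.$$

By (A.3) and H3-(1), $\|v\|_{\mathbb X}\lesssim R\preceq s^{-b}\le\sqrt{s/n}$. Clipping is a contraction and fixes $-w$, so $|\hat e+w|\le|v|$. With H3-(2) and H3-(3), we get

$$\|w\|_{\mathbb X}\lesssim h\lesssim|w|_2\preceq\sqrt{s/n},\qquad|e|_2\preceq\sqrt{s/n}.$$

In particular, Lemma A.5 applies.

**Lemma A.6.** *If $\mathbb T$ has index $a$, then*

$$[v]_{\mathbb T}:=\sup_{\|\phi\|_{\mathbb T}\le1}|\langle v,\phi\rangle|\le\tilde O\big(s^{-b-\min(a,\bar b)}+s/n\big)+c\,\frac n\lambda\,h.$$

*Proof.* We have $\mathcal R=\int_0^1L_{\theta,u_\theta+tv}\,v\,dt$, and each operator in this integral is within $c(h+R)$ of $L$. Let $\|\phi\|_{\mathbb T}\le1$ and $\psi=G\phi$. By (2.1),

$$\langle v,\phi\rangle=\langle\mathcal R,L_{\theta,u}\psi\rangle+O((h+R)R)=\frac{S(\psi)}\lambda-\frac n{\lambda\sigma^2}\langle v-w,\psi\rangle+\tilde O(s/n).$$

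The first term on the right is bounded by (A.7). The second is at most $c(n/\lambda)([v]_{\mathbb T}+h)$ in modulus. Since $[v]_{\mathbb T}$ is finite and $n/\lambda\to0$, we can take the supremum over $\phi$ and absorb the multiple of $[v]_{\mathbb T}$. ∎

Note that $s^{-b-\bar b}=\max(s/\lambda,\lambda^{-1/2})\le\rho$. Apply the lemma to the space in H4 and to $L^2(\nu)$. This gives

$$|\langle v,w\rangle|\le\tilde O(h\rho)+o(h^2),\qquad|v|_2\preceq s^{-b-\gamma}+\rho+h. \tag{A.8}$$

When $\gamma=0$, the second bound follows instead from $\|v\|_{\mathbb X}\preceq s^{-b}$.

### A.6. Finishing the proof of Theorems 2.2 and 3.1

We compare the draw with a competitor whose parameter is $\theta_\star$. By H3-(2), $w=c_0h\sum_j2^{-jb}g_j$ with $g_j\in\mathcal G_{2^j}$. Let $J$ be the least integer with $2^J\ge k_\star\log n$. Since $k_\star=s(s/n)^{1/(2b)}$, we have $2^{J+1}\le s$. Split $w=\bar w+\tilde w$, where $\bar w$ collects the terms with $j\le J$. Then

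$$\lambda\|\tilde w\|_{\mathbb X}^2\lesssim\lambda h^22^{-2Jb}\le nh^2(\log n)^{-2b}=o(nh^2). \tag{A.9}$$

As $\bar w\in c_0h\,\mathcal S_{2^{J+1}}$ and $k_\star\le n\rho^2$, inequality (A.4) gives

$$\mathcal E(\theta_\star,u+\bar w)-\mathcal E(\theta,u)\ge-\tilde O(n\rho^2). \tag{A.10}$$

We now bound the left side from above.

**The data term.** The sums $\sum_{j\le J}2^{-jb}g_j$ form a class of entropy $\preceq k_\star$, uniformly bounded by $J+1$. Apply Lemma A.3 to this class and (A.5) to each $g_j$. Since $|\tilde w|_2=o(h)$, the data term changes by

$$\frac n{\sigma^2}\Big(\mathbb P_n(e\bar w)+\frac12\|\bar w\|_n^2\Big)-\frac1\sigma\sum_i\varepsilon_i\bar w(\mathbf s_i)=\frac n{\sigma^2}\Big(\langle e,\bar w\rangle+\frac12|w|_2^2\Big)+o(nh^2)+\tilde O(nh\rho).$$

**The penalty.** We have $u+\bar w=u_\star+v-\tilde w$. Because $\mathcal R(\theta_\star,u_\star)=\mathcal R(\theta,u_\theta)=0$,

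$$\mathcal R(\theta_\star,u_\star+v)-\mathcal R=\int_0^1\big(L_{\theta_\star,u_\star+tv}-L_{\theta,u_\theta+tv}\big)v\,dt=O(hR).$$

Along the segment from $(\theta_\star,u_\star+v)$ to $(\theta_\star,u+\bar w)$, the derivative in $u$ is within $ch$ of $L_{\theta,u}$. Hence

$$\mathcal R(\theta_\star,u+\bar w)=\mathcal R-L_{\theta,u}\tilde w+O(hR+h\|\tilde w\|_{\mathbb X}).$$

Expanding the square and using (A.3) and (A.9), the penalty increases by at most

$$-\lambda\langle\mathcal R,L_{\theta,u}\tilde w\rangle+c\lambda\big(hR^2+\|\tilde w\|_{\mathbb X}^2\big)=\frac n{\sigma^2}\langle e,\tilde w\rangle-S(\tilde w)+\tilde O(hs)+o(nh^2).$$

By (A.6),

$$|S(\tilde w)|\preceq h\,s^{1+b}\sum_{j>J}2^{-jb}\min(1,2^j/s)^{\bar b}.$$

If $b\le1/2$, this is $\preceq hs$. If $b>1/2$, it is $\preceq h\sqrt\lambda\,k_\star^{1/2-b}=h\sqrt{nk_\star}$. In both cases it is $\preceq nh\rho$.

**Conclusion.** Add the two contributions, use $e=v-w$, and compare with (A.10):

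$$\tfrac12|w|_2^2\le\langle v,w\rangle+o(h^2)+\tilde O(h\rho+\rho^2).$$

By H3-(3) and (A.8), $h^2\preceq h\rho+\rho^2$, so $h\preceq\rho$. Then (A.8) gives $|e|_2\preceq\rho+s^{-b-\gamma}$. This holds for every typical draw, which proves both contraction statements. The mean square bound follows because $\Theta$ is bounded and $\rho^2\ge1/n$. ∎

### A.7. Proof of Theorem 3.2

Here $r=\sqrt{s/n}$. Take $B=c_1$, consider a typical draw with $W\in\mathcal K$, and put $\delta=\theta-\theta_\star$. Then $\hat e=e$, so $R+|e|_2\preceq r$ and $\|e\|_{\mathbb X}\preceq r^\kappa$.

H5 with $v=0$ shows that the Gram matrix of $\mathcal H_1u_\star$ is nonsingular. That of $\mathcal H_1u$ is within $o(1)$ of it. Therefore

$$h\lesssim|\delta^{\mathsf T}\mathcal H_1u|_2=\|\mathcal R-\mathcal R(\theta_\star,u)\|\preceq r^\kappa,$$

and Lemma A.5 applies.

By (A.7), $|S(\psi_j)|/n\preceq n^{-1/2}+r^2$. By (A.4) with $g=0$ and $\theta'=\theta\pm n^{-1/2}\eta_j$, we have $|\langle\mathcal R,(\eta_j^{\mathsf T}\mathcal H_1u,0)\rangle|\preceq n^{-1/2}$. The derivative of $\mathcal R$ at $(\theta,u)$ is within $\tilde O(r^\kappa)$ of $D$. Adding the two bounds thus gives

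$$\big|\sigma^{-2}\langle e,\psi_j\rangle+\langle\mathcal R,D(\eta_j,\psi_j)\rangle\big|\preceq n^{-1/2}+r^{1+\kappa}.$$

By H5 with $v=e$,

$$h\le\tilde O(n^{-1/2}+r^{1+\kappa})+c\|\mathcal R-D(\delta,e)\|.$$

The last term is $\preceq r^{2\kappa}$ by H2. In the affine case it equals $c|\delta^{\mathsf T}(\mathcal H_1u-\mathcal H_1u_\star)|_2=o(h)$, and is absorbed. ∎

**Verification of H5.** Consider a linear equation as in Proposition 2.4-(2), with the boundary term removed. Let $P$ be its formally self-adjoint operator at $\theta_\star$. Given $\eta\in\mathbb R^d$, let $z\in H_0^2(\Omega)$ solve $\sigma^2P^2z+z=\eta^{\mathsf T}\mathcal H_1u_\star$. The right side lies in $H^{\beta-2}$, and this coercive fourth-order Dirichlet problem gains four derivatives [11, Chapter 2]. So $\psi=-\sigma^2Pz\in H^\beta$, and Proposition 2.3 applies to $\psi$.

We have $D(\eta,\psi)=z$. Integration by parts gives

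$$\sigma^{-2}\langle v,\psi\rangle+\langle D(\delta,v),z\rangle=\delta^{\mathsf T}\langle\mathcal H_1u_\star,z\rangle.$$

The linear map $\eta\mapsto\langle\mathcal H_1u_\star,z\rangle$ is invertible, because its quadratic form $\sigma^2|Pz|_2^2+|z|_2^2$ is positive for $\eta\ne0$. Take $\eta_j$ to be the preimage of the $j$-th coordinate vector.

### A.8. Proof of Propositions 2.3 and 2.4

A constant factor in the number of terms or in the frequencies of an exponential sum can be absorbed by shifting the index $j$ in the definition of $\mathcal A^a$. We use this without further comment.

**Proof of Proposition 2.3.** Extend the function to a periodic function on a larger cube, and take its smooth Littlewood–Paley decomposition. Block $i$ has $O(2^{im})$ terms and frequencies $O(2^i)$. For the unit ball of $H^r$, its coefficients and its $H^\tau$ norm are $O(2^{-i(r-\tau)})$. Its supremum norm is $O(2^{i(m/2-r)})$, which is $O(2^{-i(r-\tau)}2^{imb})$ when $\beta\ge m/2$. For $\mathcal C^\beta$, the first bounds hold with $r=\beta$, and the supremum norm is $O(2^{-i\beta})$. In both cases, place block $i$ at the index $j=im+j_0$ for a suitable constant $j_0$. ∎

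**Proof of Proposition 2.4-(1).** Define the lift

$$\ell_v(t,x)=v(t,0)\cos(x/2)+v(t,\pi)\sin(x/2).$$

With zero lateral values, the heat equation with source in $L^2$ and initial value in $H_0^1$ has a unique solution in $\mathbb X\cap C([0,T];H_0^1)$, which depends continuously on the data [8, §7.1.3]. Subtracting lifts shows that $\mathbb X\subset L^\infty$. It also shows that $v\mapsto(v_t-\theta v_{xx},v|_\Gamma)$ is an isomorphism from $\mathbb X$ onto $L^2\times H^1(\Gamma)$, uniformly in $\theta\in\Theta$. This gives H3-(1). Projecting $u_\theta=\sum_la_le^{-\theta l^2t}\sin(lx)$ on a mode with $a_l\ne0$ gives H3-(3).

Put $P=\partial_t-\theta_\star\partial_{xx}$.

*Claim. Suppose that $\psi\in\mathbb X$, $\|P\psi\|_{\mathbb X}\le1$, and the traces of $\psi$ on the three sides of $\Gamma$ have $H^2$ norm at most one. Then $\psi\in\mathcal A^{1/2}(c)$.*

Extend the lateral traces to periodic $H^2$ functions on a longer interval. Their dyadic Fourier blocks show that $\ell_\psi\in\mathcal A^1(c)$. The function $\chi=\psi-\ell_\psi$ has zero lateral values. Its initial value is bounded in $H^2\cap H_0^1$, and its source $F=P\chi$ is bounded in $\mathbb X$.

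Expand $F$ in the basis $\cos(\pi it/T)\sin(lx)$, with $i\ge0$ and $l\ge1$, and let

$$I_k=\{(i,l):i^2\le k,\ l^2\le k\}\cup\{(i,l):(i+1)^2l\le k\}.$$

These sets are nested and have $O(k)$ elements. The coefficients of $F-\ell_F$ are square summable with weight $i^2+l^4$. Those of $\ell_F$ are bounded by $\varphi_i/l$, where $\sum_i(i+1)^2\varphi_i^2\lesssim1$. Since $\sum_{l>x}l^{-2}\le2/x$, the part of $F$ outside $I_k$ has squared $L^2$ norm $O(1/k)$.

Let $\chi_j$ be the solution whose source is the part of $F$ in $I_{2^j}\setminus I_{2^{j-1}}$, and whose initial value consists of the modes $2^{j-1}<l\le2^j$ of $\chi(0,\cdot)$. Then $\chi=\sum_{j\ge0}\chi_j$ and $|\chi_j|_\infty\lesssim\|\chi_j\|_{\mathbb X}\lesssim2^{-j/2}$. A source $\cos(\omega t)\sin(lx)$ contributes

$$\operatorname{Re}\frac{e^{\mathrm i\omega t}-e^{-\theta_\star l^2t}}{\theta_\star l^2+\mathrm i\omega}\,\sin(lx).$$

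So $\chi_j$ is an exponential sum with $O(2^j)$ terms, coefficients $O(2^{-j/2})$ and frequencies $O(4^j)$. This proves the claim.

The condition $\sum_ll^6a_l^2<\infty$ makes $\partial_{xx}u_\theta$ bounded in $\mathbb X$, uniformly in $\theta$. We have $Pu_\star=0$ and $P(u_\theta-u_\star)=(\theta-\theta_\star)\partial_{xx}u_\theta$, and $u_\theta-u_\star$ vanishes on $\Gamma$. The claim therefore gives H2 and H3-(2).

Finally, let $|\phi|_2\le1$. Solve $-y_t-\theta_\star y_{xx}=\phi$ with zero terminal and lateral values, so that $\|y\|_{\mathbb X}\lesssim1$. Integration by parts gives

$$\langle v,\phi\rangle=\langle Pv,y\rangle+\int_\Gamma v\omega,$$

where $\omega$ consists of multiples of the traces $y(0,\cdot)$, $y_x(\cdot,0)$ and $y_x(\cdot,\pi)$, and is bounded in $L^2(\Gamma)$. View $\Gamma$ as an interval, and solve $z-z''=\omega$ with Neumann end conditions. Then $z$ is bounded in $H^2(\Gamma)$ and $\int_\Gamma v\omega=\langle v,z\rangle_{H^1(\Gamma)}$. Since $L$ is onto, $LG\phi=(y,z)$, and the claim applies to $G\phi$. Thus $L^2(\nu)$ has index $1/2$, and H4 holds with $\mathbb T=L^2(\nu)$. ∎

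**Proof of Proposition 2.4-(2).** Put $\mu=1/2$ in the Dirichlet case and $\mu=3/2$ in the Neumann case. By elliptic regularity [11, Chapter 2], the linear part of the operator, paired with $\mathcal B$, is an isomorphism

$$H^r(\Omega)\to H^{r-2}(\Omega)\times H^{r-\mu}(\partial\Omega)\qquad\text{for every real }r\ge2.$$

If the cubic term is present, then $m\le3$, so $H^1\subset L^6$ and $H^r$ is an algebra for $r\ge2$. Convex minimization and bootstrapping give a solution $u_\theta\in H^\beta$. Monotonicity shows that $\mathcal R(\theta,\cdot)$ is injective on $H^2$. Linearization adds the nonnegative potential $3\varpi_\theta u_\theta^2$, a compact perturbation that preserves injectivity. Hence $L_{\theta,u_\theta}$ is an isomorphism for $2\le r\le\beta+2$.

In all cases, the implicit function theorem makes $\theta\mapsto u_\theta$ Lipschitz from $\Theta$ into $H^\beta\subset L^\infty$. With Proposition 2.3, this gives H2 and H3-(2). The inverse function theorem, injectivity and compactness of $\Theta$ give H3-(1).

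Choose $\chi_1,\dots,\chi_d\in C_c^\infty(\Omega)$ biorthogonal to the components of $\mathcal H_1u_\star$. Then

$$(\theta-\theta_\star)_j=\langle\mathcal R(\theta,u_\star)-\mathcal R(\theta,u_\theta),(\chi_j,0)\rangle.$$

Integration by parts bounds this by $c|u_\theta-u_\star|_2$, which is H3-(3).

Now let $\phi\in H^r$, with $r\ge0$ in the linear case and $r=0$ otherwise. Let $y\in H^{r+2}$ solve $Ly=(\phi,0)$. Green's formula gives

$$\langle v,\phi\rangle=\langle Lv,(y,0)\rangle+\int_{\partial\Omega}(\mathcal Bv)\,\omega.$$

Here $\omega\in H^{r+\mu}(\partial\Omega)$ is a smooth multiple of $\partial_{\mathbf n}y$ in the Dirichlet case and of $y$ in the Neumann case. Its representer in $\mathbb Y=H^{2-\mu}(\partial\Omega)$ is $z=(1-\Delta_{\partial\Omega})^{\mu-2}\omega\in H^{r+4-\mu}(\partial\Omega)$. Thus $G\phi=L^{-1}(y,z)$, and $G:H^r\to H^{r+4}$ is bounded.

By Proposition 2.3, $L^2(\nu)$ has index $2/m$. For H4, take $\mathbb T=H^\beta$ in the linear case. Otherwise take $\mathbb T=L^2(\nu)$, which suffices because $2/m\ge1/2$. ∎

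### A.9. Proof of Theorem 4.1

**The random problems.** Fix a nonzero smooth function $\chi$ with mean zero, supported in the open unit ball. Given $K$, choose $K$ disjoint balls in $\Omega$ with centers $x_i$ and radius $\varsigma=cK^{-1/m}$. Put

$$g=\sum_{i=1}^K\omega_ig_i,\qquad g_i(x)=\eta\,\varsigma^\beta\chi((x-x_i)/\varsigma),$$

where the $\omega_i$ are independent uniform signs. By scaling and interpolation, $g$ is admissible whenever $\eta$ is at most some constant $\eta_0$. With $\alpha=|(1-\Delta)g_1|_2$ and $\Lambda=\lambda K\alpha^2$, we have

$$|g|_2\asymp|g|_\infty\asymp\eta K^{-\beta/m},\qquad K\alpha^2\asymp\eta^2K^{-2b}.$$

It suffices to bound posterior probabilities on average over the signs.

Let $\mathcal R_0$ be the residual for $g=0$. Then $\mathcal R(\theta,u)=\mathcal R_0(\theta,u)-\theta\alpha\sum_i\omega_i\mathbf e_i$, where the $\mathbf e_i$ are orthonormal. The inequality $\cosh x\le e^{x^2/2}$ and Bessel's inequality give, for fixed $(\theta,u)$,

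$$\mathbb E_\omega e^{-\lambda\|\mathcal R\|^2/2}\le\exp\Big(-\frac{\Lambda\theta^2}2-\frac\lambda4\|\mathcal R_0\|^2\Big)\qquad\text{if }\lambda\alpha^2\theta^2\le\tfrac12. \tag{A.11}$$

The left side decreases in $\lambda$. Hence, in all cases,

$$\mathbb E_\omega e^{-\lambda\|\mathcal R\|^2/2}\le\exp\big(-\min(\Lambda\theta^2/2,\ K/4)\big). \tag{A.12}$$

With $\bar u=\int u\,d\nu$, the divergence theorem gives

$$|\bar u-\theta|\lesssim\min(\|\mathcal R\|,\|\mathcal R_0\|). \tag{A.13}$$

Fix $t\in[0,1]$. At $\theta=t$ and $u\equiv t$, a Gaussian tail bound gives, with probability at least $1-1/n$,

$$\mathcal E\le\Lambda t^2/2+\sigma^{-2}n|t-u_\star|_\infty^2+\log n.$$

Constants are networks whose only nonzero weight is the output bias. So $\mathcal E$ stays within one of this value on a set of prior mass at least $n^{-c}$. With (A.1), this shows that any set $A$ of pairs $(\theta,u)$ satisfies

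$$\mathbb E_\omega\mathbb E\,\Pi(A\mid\mathcal D)\le\frac1n+n^c\,e^{\Lambda t^2/2+cn[(t-\theta_\star)^2+\theta_\star^2|g|_\infty^2]}\,\sup_{\theta,u}\mathbb E_\omega\big[\mathbf 1_A\,e^{-\lambda\|\mathcal R\|^2/2}\big]. \tag{A.14}$$

The set $A$ may depend on the signs.

**Part (1).** Take $t=\theta_\star=1$, $K=\lceil\max(n^{m/(m+2\beta)},s)\rceil$ and $A=\{|u-1-g|_2\le|g|_2/2\}$. On $A$, the function $y=u-1$ is nonzero and $\langle y,g\rangle\ge\frac{\sqrt3}2|y|_2|g|_2$. For fixed $u$, Hoeffding's inequality bounds the probability of this event by $e^{-3K/8}$. The exponent in (A.14) is at most $c\eta^2K$. For a small constant $\eta$, the right side of (A.14) tends to zero.

**Part (2).** Take $g=0$ and $\theta_\star=\sigma\sqrt{\log n/n}$. The atom $W=0$ has prior mass at least $1/2$. Its data term is $\frac12\log n+O_{\mathbb P}(\sqrt{\log n})$. Hence $\mathsf M\gtrsim n^{-1}\lambda^{-1/2}$ with probability tending to one.

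For every $u$, we have $\int e^{-\lambda\|\mathcal R(\theta,u)\|^2/2}\pi_0(d\theta)\lesssim\lambda^{-1/2}$. Also $\Pi_0(W\ne0)\le n^{-2}$. By (A.1), $\mathbb E\,\Pi(W\ne0\mid\mathcal D)\to0$. Given $W=0$, we have $u_W=0$ and $\theta=O_{\mathbb P}(\lambda^{-1/2})=o_{\mathbb P}(\theta_\star)$. This proves both claims.

**Part (3).** For a number $h>0$, let $A=\{|\theta-\theta_\star|\le h\}\cup\{|\bar u-\theta_\star|\le h\}$. This set contains $\{|u-u_\star|_2\le h\}$. If its expected posterior mass tends to zero, then $h$ is a lower bound for both unknowns.

*Case 1: $k_\star\ge(\log n)^2$.* Take

$$\eta=\eta_0,\qquad K=\lceil\delta k_\star\rceil,\qquad h^2=\delta K/n,\qquad\theta_\star=4h,\qquad t=0,$$

with $\delta>0$ a small constant. On $A$, either $\theta\ge2h$ or $|\bar u-\theta|\ge h$. By (A.12) and (A.13), the supremum in (A.14) is at most

$$\exp\big(-c'nh^2\min(\delta^{-2b},\ \delta^{-1},\ \lambda/n)\big),$$

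with $c'>0$ independent of $\delta$. The factor in front of it is $n^ce^{cnh^2}$, and $nh^2/\log n\to\infty$. For small $\delta$ the product tends to zero. So $\sqrt{k_\star/n}$ is a lower bound for both unknowns.

*Case 2: $s/n\ge(\log n)(n^{-1/2}+s^{-\beta/m})$.* Take $K=\lceil s\rceil$ and a constant $\eta$ so small that $\lambda\alpha^2\le1/8$. Then $\Lambda\asymp s$, and (A.11) holds for all $\theta\in\Theta$. Put

$$\theta_\star=1,\qquad h=\delta\Lambda/n,\qquad t=1-4h.$$

By (A.13), on $A$ the exponent in (A.11) is at most

$$-\frac\Lambda2+\Lambda|\theta-1|-c'\lambda(|\theta-1|-h)_+^2\le-\frac\Lambda2+\Lambda h+\frac{c\Lambda^2}\lambda.$$

Since $h\to0$, we also have $\Lambda t^2/2\le\Lambda/2-3\Lambda h$. The logarithm of the second term of (A.14) is therefore at most

$$-2\Lambda h+cnh^2+c\big(\Lambda^2/\lambda+ns^{-2\beta/m}+\log n\big).$$

For small $\delta$, $cnh^2\le\Lambda h$. The terms in parentheses are $o(s^2/n)=o(\Lambda h)$, and $\Lambda h\to\infty$. So $s/n$ is a lower bound for both unknowns.

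*Combining the cases.* For each $n$, use the applicable construction with the largest bound. If Case 1 does not apply, Part (2) covers $\sqrt{k_\star/n}/\log n$. If Case 2 does not apply, Parts (1) and (2) cover $s/(n\log n)$ for $u_\star$. Under (2.2), Part (1) also gives $s^{-\beta/m}$. This proves the statement for $u_\star$.

For $\theta_\star$, if $m\le4$ then $s^{-\beta/m}\le\lambda^{-1/2}$, so Part (2) suffices when Case 2 does not apply. If $b\ge1/2$, then $s/n\le\sqrt{k_\star/n}$, and Case 2 is not needed. ∎
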